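\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}  \newcommand{\E}{\mathbb{E}}  \newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}  \newcommand{\B}{\mathbf{B}}  \newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}  \newcommand{\G}{\mathbf{G}}  \newcommand{\Hb}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}  \newcommand{\Q}{\mathbf{Q}}  \newcommand{\Smp}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}  \newcommand{\W}{\mathbf{W}}  \newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}  \newcommand{\Z}{\mathbf{Z}}  \newcommand{\Id}{\mathbf{Id}}
\newcommand{\e}{\mathbf{e}}  \newcommand{\s}{\mathbf{s}}  \newcommand{\ub}{\mathbf{u}}
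\newcommand{\vb}{\mathbf{v}} \newcommand{\x}{\mathbf{x}}  \newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}  \newcommand{\one}{\mathbf{1}}
\newcommand{\Ph}{\bm{\Phi}}  \newcommand{\Pj}{\bm{\Pi}}
\newcommand{\ps}{\bm{\psi}}  \newcommand{\xib}{\bm{\xi}}
\newcommand{\eps}{\varepsilon} \newcommand{\It}{\tilde I}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\col}{col}

\title{Guarantees for the Kronecker Fast Johnson--Lindenstrauss Transform
Without Independence Between the Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker fast Johnson--Lindenstrauss transform (KFJLT) is defined with an independent random sign vector in each of its $P$ modes. The proof in [Malik \& Becker, arXiv:1911.08424] happens not to use this independence, but it requires an embedding dimension of order $R^{P+1}$ for a matrix with $R$ Kronecker structured columns. We show that such a loss is not the price of dependence. For every joint distribution of the sign vectors, including a single vector shared by all modes, $C^P\eps^{-2}(R+L)L^P$ rows give a subspace embedding with distortion $\eps$ and failure probability $\delta$, where $L=\ln(2PR/\delta)$. For fixed $P$, small $\delta$ and large modes, this is optimal for every joint distribution, up to a constant when $\delta\le 1/R$ and up to a factor of order $L$ otherwise. The Kronecker structure is essential: with shared signs, embedding one arbitrary vector in $(\R^I)^{\otimes P}$ takes $I^{\lfloor P/2\rfloor}$ rows, up to logarithms. Our main tool is a deterministic factorization which replaces the usual product bound on the leverage scores of a Khatri--Rao product.
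\end{abstract}

\section{Introduction}

Randomized dimension reduction starts from the following result.

\begin{theorem}[Johnson--Lindenstrauss lemma \cite{JL}]
For $\eps\in(0,1)$, any $N$ points in $\R^I$ can be mapped into $\R^J$, with $J=O(\eps^{-2}\ln N)$, so that each squared pairwise distance is multiplied by a number in $[1-\eps,1+\eps]$.
\end{theorem}

In algorithms the map is drawn before the points are seen, and often only points of a special form have to be handled.

\begin{definition}[Johnson--Lindenstrauss transform \cite{Woodruff,MB}]
A random $J\times I$ matrix $\M$ is a $\operatorname{JLT}(\eps,\delta,N)$ on $\mathcal Y\subseteq\R^I$ if each set $\mathcal X\subseteq\mathcal Y$ of $N$ points satisfies
\[
(\forall \x,\y\in\mathcal X)\qquad (1-\eps)\|\x-\y\|_2^2\le\|\M\x-\M\y\|_2^2\le(1+\eps)\|\x-\y\|_2^2
\]
with probability at least $1-\delta$.
\end{definition}

In tensor decomposition and in polynomial kernel methods, the relevant points are the Kronecker vectors $\x^{(1)}\otimes\cdots\otimes\x^{(P)}$ with $\x^{(p)}\in\R^{I_p}$. The Kronecker fast Johnson--Lindenstrauss transform (KFJLT) of Battaglino et al.\ \cite{BBK} flips the signs of the entries of each factor at random, applies a Hadamard or Fourier transform to each factor, and samples $J$ entries of the product. Jin et al.\ \cite{JKW} proved that it is a JLT on all vectors. Malik and Becker \cite{MB} treated Kronecker vectors by bounding the coherence of each factor separately. For the span of $R$ Kronecker vectors, their bound on $J$ is proportional to $R^{P+1}$.

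The $P$ sign vectors are assumed to be independent in both papers. However, the proof in \cite{MB} combines the modes only through a union bound, so it remains valid however the sign vectors depend on each other. It covers, for instance, the \emph{tied} KFJLT, which uses the same signs in every mode. The tied transform needs only one Hadamard transform to sketch $\x^{\otimes P}$, and its mixing step keeps symmetric tensors symmetric. On general vectors it can do very badly. When $P=2$, its mixing step leaves the sparse vector $\sum_{i}\e_i\otimes\e_i$ unchanged for every choice of signs. This raises a question: on inputs with Kronecker structure, how much does independence between the modes reduce the embedding dimension?

In this paper, we show that for fixed $P$ it gains at most one logarithmic factor, and at most a constant factor when $\delta\le1/R$. Our results are as follows.
\begin{itemize}
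\item For any dependence between the modes, mixing a Khatri--Rao product with $R$ columns gives a coherence bound that is linear in $R$ up to logarithms, in place of the $R^P$ in \cite{MB} (Theorem~\ref{thm:coherence}).
\item For any dependence, $J\ge C^P\eps^{-2}(R+L)L^P$ with $L=\ln(2PR/\delta)$ gives a subspace embedding (Theorem~\ref{thm:embedding}), and hence a JLT on vectors of low CP rank (Theorem~\ref{thm:jlt}). The mode sizes $I_p$ do not enter these bounds.
\item No joint distribution of the signs, independent or not, does substantially better (Theorem~\ref{thm:lower}). With tied signs, even a single vector of CP rank $R$ can require order $R$ rows (Theorem~\ref{thm:tied}).
\end{itemize}
The upper bounds come from Theorem~\ref{thm:factor}, which involves no randomness. It writes the projection onto a span of Kronecker vectors as a product of $P$ small matrices, each depending on one mode only and each having small norm at most sign vectors.

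\section{Other Related Work}

We use the following notion of subspace embedding, in which the columns of the matrix may be restricted.

\begin{definition}[Subspace embedding \cite{Woodruff,MB}]
A matrix $\M$ is an \emph{$\eps$-embedding} for $\X$ if
\[
(\forall\z)\qquad(1-\eps)\|\X\z\|_2^2\le\|\M\X\z\|_2^2\le(1+\eps)\|\X\z\|_2^2 .
\]
A random matrix is an \emph{$(\eps,\delta)$ oblivious subspace embedding} for a class of matrices if, for each $\X$ in the class, it is an $\eps$-embedding for $\X$ with probability at least $1-\delta$.
\end{definition}

Independent modes have received much attention. Ahle et al.\ \cite{Ahle} and Bamberger et al.\ \cite{BKW} give bounds for the KFJLT on arbitrary vectors, and the latter paper shows that the exponent $P$ of $\ln N$ in its bound is optimal. Iwen et al.\ \cite{Iwen} embed spans of Kronecker vectors by modewise maps under an incoherence assumption. Beretta and Musco \cite{BM} show that a Khatri--Rao product of independent sub-Gaussian matrices embeds any $R$-dimensional subspace with $2^{O(P)}\eps^{-2}R\ln^{P+1}(R/(\eps\delta))$ rows. Their method, a chaos moment bound followed by truncation and matrix concentration, adapts to the KFJLT with independent signs. We therefore do not regard a nearly linear rate as new in the independent case. The chaos bound is proved by conditioning on all modes but one, and it is false for dependent modes.

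Several sketches share some randomness between modes. Wang et al.\ \cite{Wang} use colliding hashes for symmetric tensors. Song et al.\ \cite{Song} reuse the same sketches throughout a recursive construction for polynomial kernels, in which two factors are still merged using two independent sign vectors. Woodruff and Zandieh \cite{WZ} use subsampled Hadamard transforms with shared signs inside a leverage score sampler. For the KFJLT itself with dependent signs, the only earlier subspace embedding guarantee we know of is the one implicit in \cite{MB}.

That guarantee relies on the inequality of Cheng et al.\ \cite{Cheng}, which bounds the leverage scores of a Khatri--Rao product by products of the leverage scores of its factors. These products can sum to $R^P$. Bharadwaj et al.\ \cite{Bharadwaj} avoid the loss by sampling from the exact scores, which is not oblivious.

The proof of Theorem~\ref{thm:factor} borrows from operator space theory. Row and column contractions are the objects in the noncommutative Khintchine inequality \cite{LPP}. The second step of the proof is an explicit finite-dimensional instance of the injectivity of the Haagerup tensor product \cite{PS}, \cite[Chapter~5]{Pisier}. The third step is the standard reduction of a weighted automaton or tensor train to minimal size \cite{Schutz,Oseledets}. We prove both steps directly.

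\section{Preliminaries}

Matrices and vectors are written in bold, and $I,J,R$ are sizes. The identity matrix is $\Id$, with columns $\e_i$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. A Rademacher vector has independent entries uniform on $\{-1,1\}$. Throughout, $\eps,\delta\in(0,1)$, the sizes $I_1,\dots,I_P$ are powers of two, and $\It=I_1\cdots I_P$. We identify $[\It]$ with $[I_1]\times\cdots\times[I_P]$.

The columns of $\col(\X)$ are an orthonormal basis of $\range(\X)$. The squared row norms of $\col(\X)$ are the \emph{leverage scores} of $\X$, and their maximum is the \emph{coherence} $\mu(\X)$.

Let $\Hb_I$ be the symmetric orthogonal Hadamard matrix in Sylvester order. If $n\le I$ is a power of two and $\bar\imath\in[n]$ is congruent to $i$ modulo $n$, then
\begin{equation}\label{eq:sylvester}
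\sqrt I\,(\Hb_I)_{ij}=\sqrt n\,(\Hb_n)_{\bar\imath j}\qquad\text{for all } j\in[n].
\end{equation}

\begin{definition}[Coupled KFJLT]\label{def:kfjlt}
A \emph{coupling} is any joint distribution of diagonal matrices $\D^{(p)}\in\R^{I_p\times I_p}$, $p\in[P]$, under which the diagonal of each $\D^{(p)}$ is a Rademacher vector. Put
\[
\Ph=\bigotimes_{p=1}^P\Hb_{I_p}\D^{(p)} .
\]
Let $\Smp\in\R^{J\times\It}$ be independent of $\Ph$, with i.i.d.\ rows of the form $\sqrt{\It/J}\,\e_i^\top$, where $i$ is uniform on $[\It]$. We call $\Smp\Ph$ a \emph{coupled KFJLT}. It is \emph{tied} if $I_1=\cdots=I_P$ and $\D^{(1)}=\cdots=\D^{(P)}$.
\end{definition}

The independent coupling gives the transform in \cite{MB}. Our upper bounds use Kronecker structure only through the next quantity.

\begin{definition}[Width]
View $\X\in\R^{\It\times n}$ as an $I_1\times\cdots\times I_P\times n$ array. For $T\subseteq[P]$, let $\X_{(T)}$ be the unfolding whose rows are indexed by the modes in $T$ and whose columns are indexed by all remaining modes, including the last. The \emph{width} of $\X$ is $w(\X)=\max_{T\subseteq[P]}\rank(\X_{(T)})$.
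\end{definition}

Taking $T=[P]$ gives $\rank(\X)\le w(\X)$. Suppose that $\range(\X)$ lies in the span of $R$ Kronecker vectors $\bigotimes_p\x^{(p)}_r$. Then $\range(\X_{(T)})$ lies in the span of the $R$ vectors $\bigotimes_{p\in T}\x_r^{(p)}$, so $w(\X)\le R$. In particular, a matrix with $R$ Kronecker columns (a Khatri--Rao product) has width at most $R$, and so does a sum of $R$ Kronecker vectors (a vector of CP rank at most $R$). Every vector in $(\R^I)^{\otimes P}$ has width at most $I^{\lfloor P/2\rfloor}$.

\begin{definition}[Balanced pencil]
A \emph{pencil} is a matrix-valued linear map $\A(\x)=\sum_i x_i\A_i$. It is a \emph{row contraction} if $\sum_i\A_i\A_i^\top\preceq\Id$, a \emph{column contraction} if $\sum_i\A_i^\top\A_i\preceq\Id$, and \emph{balanced} if it is both.
\end{definition}

The two conditions say that the block row $[\A_1,\A_2,\dots]$ and the corresponding block column have norm at most one. Hence each is preserved by direct sums, by multiplication on either side by a matrix of norm at most one, and by the substitution $\x\mapsto\Q\x$ with $\|\Q\|_2\le1$.

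Lemma~\ref{lem:tropp} restates Theorems~1.5 and~1.4 in \cite{Tropp}.

\begin{lemma}\label{lem:tropp}
\textup{(a)} Let $\A$ be a balanced pencil with at most $R$ rows and at most $R$ columns, and let $\xib$ be a Rademacher or standard Gaussian vector. Then $\Pb(\|\A(\xib)\|_2^2\ge t)\le2Re^{-t/2}$ for $t\ge0$.

\textup{(b)} Let $\Z_j$ be independent, centered, symmetric $d\times d$ matrices with $\|\Z_j\|_2\le\tau$ and $\|\sum_j\E\Z_j^2\|_2\le v$. Then, for $t\ge 0$,
\[
\Pb\Big(\Big\|\sum_j\Z_j\Big\|_2\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+\tau t/3}\Big).
\]
\end{lemma}

Lemma~\ref{lem:mgf} collects two standard exponential moment bounds.

\begin{lemma}\label{lem:mgf}
Let $\xib$ be a Rademacher vector and let $q\ge\ln(2R+1)$. Then $\E e^{f(\xib)/4}\le e^q$ in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $f(\x)=\|\A(\x)\|_2^2$, with $\A$ as in Lemma~\ref{lem:tropp}\textup{(a)};
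\item[\textup{(b)}] $f(\x)=\|\M\x\|_2^2$, with $\|\M\|_2\le1$ and $\|\M\|_{\mathrm F}^2\le q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), $\E e^{f(\xib)/4}\le1+\int_0^\infty\frac14e^{t/4}\cdot2Re^{-t/2}\,dt=1+2R$. In case (b), let $\mathbf g$ be an independent standard Gaussian vector and let $\sigma_i$ be the singular values of $\M$. Since $\cosh t\le e^{t^2/2}$,
\[
\E e^{\|\M\xib\|_2^2/4}=\E e^{\mathbf g^\top\M\xib/\sqrt2}\le\E e^{\|\M^\top\mathbf g\|_2^2/4}=\prod_i(1-\sigma_i^2/2)^{-1/2}\le e^{q/2}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:sampling} is a sampling bound that needs only one moment of the leverage scores. It follows from a truncation argument of the kind used in \cite{BM}, with the threshold chosen so that no $\ln(1/\eps)$ appears.

\begin{lemma}\label{lem:sampling}
Let $\y_1,\dots,\y_J$ be independent copies of a random vector $\y\in\R^d$ with $\E\y\y^\top=\Id$ and $\E\|\y\|_2^{2q}\le K^q$, where $q\ge2$. If $J\ge\eps^{-2}(22qK)^{q/(q-1)}$, then
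\[
\Pb\Big(\Big\|\frac1J\sum_{j=1}^J\y_j\y_j^\top-\Id\Big\|_2>\eps\Big)\le(2d+1)e^{-q}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\eps J/(8q)$. Let $\Y_j=\y_j\y_j^\top$ if $\|\y_j\|_2^2\le\tau$, and $\Y_j=0$ otherwise. By Markov's inequality, the probability that some term is truncated is at most
\[
J(K/\tau)^q=(8qK/\eps)^qJ^{1-q}\le(8/22)^q\eps^{q-2}\le e^{-q}.
\]
The same estimate gives $\|\E\Y_j-\Id\|_2\le K^q/\tau^{q-1}\le\tau/J\le\eps/2$. For a unit vector $\ub$, Jensen's inequality for the probability measure with density $(\ub^\top\y)^2$ gives
\[
\ub^\top(\E\Y_j^2)\ub\le\E\big[\|\y\|_2^2(\ub^\top\y)^2\big]\le\Big(\E\big[\|\y\|_2^{2(q-1)}(\ub^\top\y)^2\big]\Big)^{1/(q-1)}\le K^{q/(q-1)}\le\frac{\eps^2J}{22q}.
\]
Apply Lemma~\ref{lem:tropp}(b) to $\Z_j=\Y_j-\E\Y_j$ with $v=\eps^2J^2/(22q)$ and $t=\eps J/2$. Since $8(\frac1{22}+\frac1{48})<1$, we get $\Pb(\|\sum_j\Z_j\|_2\ge\eps J/2)\le2de^{-q}$. The three estimates together prove the claim.
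\end{proof}

\section{Main Results}

Theorem~\ref{thm:factor} is the deterministic statement on which all our upper bounds rest. An orthogonalized tensor train gives a factorization of the same shape in which the pencils are row contractions, or one in which they are column contractions. Lemma~\ref{lem:tropp}(a) needs both properties at once.

\begin{theorem}\label{thm:factor}
Let $\X\ne0$ have $\It$ rows and $w(\X)\le R$, and let $\U=\col(\X)$. There are integers $r_0=1$ and $r_1,\dots,r_P\le R$, balanced pencils $\A^{(p)}:\R^{I_p}\to\R^{r_p\times r_{p-1}}$, and a matrix $\F$ with $\|\F\|_2\le2^P\sqrt R$, such that
\begin{equation}\label{eq:factor}
\U^\top\big(\x^{(1)}\otimes\cdots\otimes\x^{(P)}\big)=\F\,\A^{(P)}(\x^{(P)})\cdots\A^{(1)}(\x^{(1)})
\end{equation}
for all $\x^{(1)},\dots,\x^{(P)}$. The same holds with the modes taken in any other order on the right.
\end{theorem}

\begin{proof}
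The width does not depend on the order of the modes, so it suffices to treat the natural order. A \emph{representation} consists of finite-dimensional Euclidean spaces $\mathcal K_0,\dots,\mathcal K_P$, a vector $\ps\in\mathcal K_0$, pencils $\A^{(p)}(\x):\mathcal K_{p-1}\to\mathcal K_p$, and a linear map $\F$ on $\mathcal K_P$, such that
\begin{equation}\label{eq:rep}
\U^\top\big(\x^{(1)}\otimes\cdots\otimes\x^{(P)}\big)=\F\,\A^{(P)}(\x^{(P)})\cdots\A^{(1)}(\x^{(1)})\,\ps
\end{equation}
holds identically. Its \emph{cost} is $\|\F\|_2\|\ps\|_2$. We call the vectors $\A^{(p)}(\x^{(p)})\cdots\A^{(1)}(\x^{(1)})\ps$ the \emph{right products} at $\mathcal K_p$, and the maps $\F\A^{(P)}(\x^{(P)})\cdots\A^{(p+1)}(\x^{(p+1)})$ the \emph{left products} at $\mathcal K_p$.

\medskip\noindent\emph{Step 1: For every $T\subseteq[P]$ there is a representation of cost at most $\sqrt R$ in which $\A^{(p)}$ is a column contraction for $p\in T$ and a row contraction for $p\notin T$.}

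Let $\W=\col(\X_{(T)})$, with columns $\mathbf w_1,\dots,\mathbf w_r$, where $r\le R$. In this step, list the modes in $T$ first when indexing the rows of $\U$. Then $(\W\W^\top\otimes\Id)\U=\U$. Define
\[
\mathcal K_p=\R^r\otimes\bigotimes_{j\in T,\ j>p}\R^{I_j}\otimes\bigotimes_{j\notin T,\ j\le p}\R^{I_j},\qquad
\ps=\sum_{a=1}^r\e_a\otimes\mathbf w_a,\qquad\F=\U^\top(\W\otimes\Id).
\]
For $p\in T$, let $\A^{(p)}(\x)=\Id\otimes\x^\top\otimes\Id$ contract the factor $\R^{I_p}$ against $\x$. Its coefficients satisfy $\sum_i\A_i^\top\A_i=\Id$. For $p\notin T$, let $\A^{(p)}(\x)=\Id\otimes\x$ append $\x$ as a new factor. Its coefficients satisfy $\sum_i\A_i\A_i^\top=\Id$. Writing $\x_T=\bigotimes_{p\in T}\x^{(p)}$, the right side of \eqref{eq:rep} becomes
\[
\F\big((\W^\top\x_T)\otimes\x_{T^c}\big)=\U^\top(\W\W^\top\otimes\Id)(\x_T\otimes\x_{T^c})=\U^\top(\x_T\otimes\x_{T^c}),
\]
as required. Finally, $\|\ps\|_2=\sqrt r$ and $\|\F\|_2\le1$.

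\medskip\noindent\emph{Step 2: For $0\le m\le P$ and $T\subseteq\{m+1,\dots,P\}$ there is a representation of cost at most $2^m\sqrt R$ in which $\A^{(p)}$ is balanced for $p\le m$, a column contraction for $p\in T$, and a row contraction for all other $p$.}

We use induction on $m$. The case $m=0$ is Step~1. For $m\ge1$, take the representations given by the case $m-1$ for the sets $T$ and $T\cup\{m\}$, and mark them with a dot and two dots, respectively. Rescale so that $\dot\ps$ and $\ddot\ps$ are unit vectors. On the spaces $\mathcal K_p=\dot{\mathcal K}_p\oplus\ddot{\mathcal K}_p$, put
\[
\ps=\begin{bmatrix}\dot\ps\\ \ddot\ps\end{bmatrix},\qquad\F=[\,\dot\F,\ \ddot\F\,],\qquad\A^{(p)}=\dot\A^{(p)}\oplus\ddot\A^{(p)}\quad(p\ne m).
\]
Then $\|\F\|_2\|\ps\|_2\le2^m\sqrt R$, and the pencils with $p\ne m$ are of the required types. For position $m$ there are two choices, each of which makes \eqref{eq:rep} true: the row contraction $\dot\B=\dot\A^{(m)}\oplus0$ and the column contraction $\ddot\B=0\oplus\ddot\A^{(m)}$. Subtracting the two identities gives
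\begin{equation}\label{eq:agree}
\G\big(\dot\B(\x)-\ddot\B(\x)\big)\vb=0
\end{equation}
for every left product $\G$ at $\mathcal K_m$, every $\x$, and every right product $\vb$ at $\mathcal K_{m-1}$. Here $\G$, $\x$ and $\vb$ vary independently, because they involve different modes.

Let $\Pj_-$ be the orthogonal projector onto the span of all such $\vb$, and let $\Pj_+$ be the orthogonal projector onto the span of the ranges of all such $\G^\top$. By \eqref{eq:agree}, we may define
\[
\A^{(m)}(\x)=\Pj_+\dot\B(\x)\Pj_-=\Pj_+\ddot\B(\x)\Pj_- .
\]
The first expression is a row contraction and the second is a column contraction, so $\A^{(m)}$ is balanced. Since $\G\Pj_+=\G$ and $\Pj_-\vb=\vb$, identity \eqref{eq:rep} still holds. This completes the induction.

\medskip\noindent\emph{Step 3: Reducing the dimensions.}

Take the representation from Step~2 with $m=P$. Let $\mathcal E_p$ be the span of the right products at $\mathcal K_p$, and let $\mathcal N_p$ consist of the vectors in $\mathcal E_p$ that are annihilated by all left products at $\mathcal K_p$. Each $\A^{(p)}(\x)$ maps $\mathcal E_{p-1}$ into $\mathcal E_p$ and $\mathcal N_{p-1}$ into $\mathcal N_p$. Let the $r_p$ columns of $\W_p$ be an orthonormal basis of $\mathcal E_p\cap\mathcal N_p^\perp$. Replace $\ps$, $\A^{(p)}$ and $\F$ by
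\[
\W_0^\top\ps,\qquad\W_p^\top\A^{(p)}\W_{p-1},\qquad\F\W_P .
\]
For $\vb\in\mathcal E_p$ we have $\vb-\W_p\W_p^\top\vb\in\mathcal N_p$. By induction on $p$, each new right product is therefore $\W_p^\top$ times the old one. As $\F$ vanishes on $\mathcal N_P$, identity \eqref{eq:rep} is preserved. The pencils remain balanced and the cost does not increase.

For $p\ge1$, the right products define a linear map from $\R^{I_1}\otimes\cdots\otimes\R^{I_p}$ onto $\mathcal E_p$. If $\z$ is orthogonal to $\range(\X_{([p])})$, then $\U^\top(\z\otimes\x^{(p+1)}\otimes\cdots\otimes\x^{(P)})=0$ for all $\x^{(p+1)},\dots,\x^{(P)}$, so the image of $\z$ lies in $\mathcal N_p$. Hence
\[
r_p=\dim(\mathcal E_p/\mathcal N_p)\le\rank(\X_{([p])})\le R.
\]
Finally, $\mathcal E_0$ is spanned by $\ps$ and $\U\neq0$, so $r_0=1$. Absorbing the scalar $\W_0^\top\ps$ into $\F$ gives \eqref{eq:factor}.
\end{proof}

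To apply this to the KFJLT, put $\xib^{(p)}_i=\sqrt{I_p}\,\D^{(p)}\Hb_{I_p}\e_i$. Under every coupling, each $\xib_i^{(p)}$ is a Rademacher vector. Since $\Ph$ is orthogonal, $\Ph\U$ is an orthonormal basis for $\range(\Ph\X)$. Row $i=(i_1,\dots,i_P)$ of $\sqrt{\It}\,\Ph\U$ is the transpose of
\begin{equation}\label{eq:row}
\y(i)=\U^\top\big(\xib^{(1)}_{i_1}\otimes\cdots\otimes\xib^{(P)}_{i_P}\big).
\end{equation}
Theorem~\ref{thm:coherence} shows that a union bound over the modes now gives a coherence bound that is nearly linear in $R$.

\begin{theorem}\label{thm:coherence}
Let $\X\ne0$ and $w(\X)\le R$. For every coupling, with probability at least $1-\delta$,
\begin{equation}\label{eq:coherence}
\mu(\Ph\X)\le4^PR\prod_{p=1}^P\frac{2\ln(2PI_pR/\delta)}{I_p}.
\end{equation}
\end{theorem}

\begin{proof}
Take the pencils from Theorem~\ref{thm:factor}. For fixed $p$ and $i\in[I_p]$, Lemma~\ref{lem:tropp}(a) shows that $\|\A^{(p)}(\xib^{(p)}_i)\|_2^2\le2\ln(2PI_pR/\delta)$ except with probability $\delta/(PI_p)$. So these bounds hold for all $p$ and $i$ with probability at least $1-\delta$. By \eqref{eq:factor} and \eqref{eq:row}, the $i$th leverage score of $\Ph\X$ is at most $\It^{-1}4^PR\prod_p\|\A^{(p)}(\xib^{(p)}_{i_p})\|_2^2$.
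\end{proof}

The corresponding bound in \cite{MB} has the same product of logarithms, with $R^P$ in place of $4^PR$. Inserting \eqref{eq:coherence} into the sampling argument of \cite{MB} would leave a dependence on the mode sizes and one logarithm too many. Our main result, Theorem~\ref{thm:embedding}, removes both.

\begin{theorem}\label{thm:embedding}
There is an absolute constant $C$ with the following property. Let $w(\X)\le R$; for example, let $\X$ have $R$ Kronecker columns. If
\begin{equation}\label{eq:J}
J\ge C^P\eps^{-2}(R+L)L^P,\qquad\text{where } L=\ln(2PR/\delta),
\end{equation}
then every coupled KFJLT with $J$ rows is an $\eps$-embedding for $\X$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We may assume $\X\neq0$. Let $\U=\col(\X)$, which has $d\le R$ columns, and put
\[
q=\big\lceil\ln\big((P^2+P+2R+1)/\delta\big)\big\rceil .
\]
Since $5\le P^2+P+2R+1\le(2PR)^3$, we have $2\le q\le5L$.

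We first bound the left side of \eqref{eq:factor} by a sum of products of functions of single modes. For each $k\in[P]$, apply Theorem~\ref{thm:factor} with mode $k$ in the rightmost position. The rightmost pencil has one column and is a column contraction, so it has the form $\x\mapsto\B^{(k)}\x$ with $\|\B^{(k)}\|_{\mathrm F}\le1$. Denote the other pencils by $\A^{(k,p)}$, $p\ne k$. Let $\Q^{(k)}$ be the orthogonal projector onto the leading $\min\{q,I_k\}$ right singular vectors of $\B^{(k)}$. Then $\|\B^{(k)}(\Id-\Q^{(k)})\|_2^2\le1/q$. Define $f_{0p}(\x)=\|\Q^{(p)}\x\|_2^2$ and, for $k\in[P]$,
\[
f_{kp}(\x)=\begin{cases}
\|\A^{(k,p)}(\Q^{(p)}\x)\|_2^2,&p<k,\\
q\,\|\B^{(k)}(\Id-\Q^{(k)})\x\|_2^2,&p=k,\\
\|\A^{(k,p)}(\x)\|_2^2,&p>k.
\end{cases}
\]
Consider the telescoping identity
\[
\bigotimes_p\x^{(p)}=\bigotimes_p\Q^{(p)}\x^{(p)}+\sum_{k=1}^P\Big(\bigotimes_{p<k}\Q^{(p)}\x^{(p)}\Big)\otimes(\Id-\Q^{(k)})\x^{(k)}\otimes\Big(\bigotimes_{p>k}\x^{(p)}\Big).
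\]
We use $\|\U\|_2=1$ on the first term and the $k$th factorization on the $k$th term of the sum. This gives
\begin{equation}\label{eq:products}
\Big\|\U^\top\bigotimes_p\x^{(p)}\Big\|_2\le\prod_pf_{0p}(\x^{(p)})^{1/2}+2^P\sqrt{R/q}\,\sum_{k=1}^P\prod_pf_{kp}(\x^{(p)})^{1/2}.
\end{equation}

Next we draw the signs. Lemma~\ref{lem:mgf} applies to each of the $P(P+1)$ functions $f_{kp}$. By Markov's inequality and a union bound, with probability at least $1-P(P+1)e^{-q}$,
\begin{equation}\label{eq:good}
(\forall k,p)\qquad\frac1{I_p}\sum_{i=1}^{I_p}\exp\big(f_{kp}(\xib_i^{(p)})/4\big)\le e^{2q}.
\end{equation}
Each of these conditions involves a single $\D^{(p)}$, so the coupling plays no role.

Fix signs satisfying \eqref{eq:good}. Since $t^q\le(4q/e)^qe^{t/4}$ for $t\ge0$, the average of $f_{kp}(\xib_i^{(p)})^q$ over $i\in[I_p]$ is at most $(4eq)^q$. Let $\y=\y(i)$ be as in \eqref{eq:row}, with $i$ uniform on $[\It]$. Then $\E\y\y^\top=\U^\top\Ph^\top\Ph\U=\Id$. The indices $i_1,\dots,i_P$ are independent, so each product in \eqref{eq:products}, evaluated at $\x^{(p)}=\xib^{(p)}_{i_p}$, has $2q$th moment at most $(4eq)^{Pq}$. The Minkowski and Cauchy--Schwarz inequalities, together with $1+P^24^P\le16^P$, give
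\[
\big(\E\|\y\|_2^{2q}\big)^{1/q}\le\big(1+P2^P\sqrt{R/q}\big)^2(4eq)^P\le K,\qquad K=(64e)^P(R+q)q^{P-1}.
\]

The Gram matrix of $\Smp\Ph\U$ is the average of $J$ independent copies of $\y\y^\top$. By Lemma~\ref{lem:sampling}, if $J\ge\eps^{-2}(22qK)^{q/(q-1)}$, it is within $\eps$ of $\Id$ except with conditional probability $(2R+1)e^{-q}$. The total failure probability is then at most $\delta$ by the choice of $q$. Finally, $R+q\le2e^q$ and $q^{1/(q-1)}\le2$, so
\[
(22qK)^{1/(q-1)}=\big(22(R+q)(64eq)^P\big)^{1/(q-1)}\le44e^2(128e)^P.
\]
As $q\le5L$, it follows that $(22qK)^{q/(q-1)}\le C^P(R+L)L^P$ for an absolute constant $C$.
\end{proof}

Let $\mathcal Y_r$ be the set of vectors in $\R^{\It}$ of width at most $r$. It contains all vectors of CP rank at most $r$. Theorem~\ref{thm:jlt} shows that every coupled KFJLT is a JLT on this set.

\begin{theorem}\label{thm:jlt}
There is an absolute constant $C_1$ such that every coupled KFJLT is a $\operatorname{JLT}(\eps,\delta,N)$ on $\mathcal Y_r$ provided that
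\[
J\ge C_1^P\eps^{-2}\Big(r+\ln\frac{2PrN}\delta\Big)\ln^P\Big(\frac{2PrN}\delta\Big).
\]
\end{theorem}

\begin{proof}
Matrix rank is subadditive, so $w(\x-\y)\le2r$ for $\x,\y\in\mathcal Y_r$. Apply Theorem~\ref{thm:embedding} to each one-column matrix $\x-\y$, with $R=2r$ and failure probability $\delta/N^2$, and add up the failure probabilities. The stated bound suffices because $\ln(4PrN^2/\delta)\le2\ln(2PrN/\delta)$.
\end{proof}

We now compare these bounds with earlier ones, for fixed $P$. For $R$ Kronecker columns, Theorem~4.1 in \cite{MB} requires $J$ of order
\[
\eps^{-2}R^{P+1}\ln(2R/\delta)\prod_{p=1}^P\ln(2I_pR/\delta).
\]
More careful bookkeeping in that proof gives $R^P$, which is the limit of the product bound on leverage scores. The bound \eqref{eq:J} has exponent one and no dependence on $I_p$. For $N$ Kronecker vectors, Theorem~\ref{thm:jlt} gives order $\eps^{-2}\ln^{P+1}(2N/\delta)$, which is the bound of Theorem~4.2 in \cite{MB} with the mode sizes removed. The bound \eqref{eq:J} is also of no larger order than that of \cite{BM} for Khatri--Rao sketches, in which every row draws fresh independent vectors for every mode. On the other hand, the results in \cite{JKW,Ahle,BKW,BM} hold for inputs of any width. With independent signs, \cite{BKW} also replaces one factor of $\ln N$ by other logarithms, including $\ln\It$.

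\begin{remark}
Theorem~\ref{thm:factor} and Lemma~\ref{lem:tropp}(a) give a chaos inequality that needs no independence. Let $\x$ be a unit vector of width at most $R$, and let $\xib^{(1)},\dots,\xib^{(P)}$ be Rademacher or standard Gaussian vectors with any joint distribution. Then, for $t\geq 0$,
\[
\Pb\Big(\big\langle\x,\ \xib^{(1)}\otimes\cdots\otimes\xib^{(P)}\big\rangle^2>8^PR\,t^P\Big)\le2PRe^{-t}.
\]
The factor $R$ in the threshold is needed. If $\x=R^{-1/2}\sum_{r\le R}\e_r\otimes\e_r$ and $\xib^{(1)}=\xib^{(2)}$ is a Rademacher vector, the squared inner product always equals $R$.
\end{remark}

\begin{remark}
In least squares problems only the design matrix needs small width. Let $\X\neq0$ with $w(\X)\le R$, let $\mathbf b\in\R^{\It}$ be arbitrary, let $\M=\Smp\Ph$ be a coupled KFJLT, and let $\hat\z$ minimize $\|\M(\X\z-\mathbf b)\|_2$. Put $\kappa=8^PR\prod_p\ln(6PI_pR/\delta)$. If $J\ge C_2\kappa\,(\ln(2R/\delta)+1/(\eps\delta))$ for a suitable absolute constant $C_2$, then with probability at least $1-\delta$,
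\[
\|\X\hat\z-\mathbf b\|_2\le(1+\eps)\min_{\z}\|\X\z-\mathbf b\|_2 .
\]
The argument is that of \cite{DMMS} and \cite[Remark~4.3]{MB}. Let $\U=\col(\X)$ and $\mathbf r=\mathbf b-\U\U^\top\mathbf b$. By Theorem~\ref{thm:coherence}, $\It\mu(\Ph\X)\le\kappa$ except with probability $\delta/3$; fix such signs. Lemma~\ref{lem:tropp}(b) with $\tau=\kappa$ and $v=J\kappa$ gives $\U^\top\M^\top\M\U\succeq\Id/2$ except with probability $\delta/3$. The vector $\mathbf h=\U^\top\M^\top\M\mathbf r$ is an average of $J$ independent centered terms, and $\E\|\mathbf h\|_2^2\le\kappa\|\mathbf r\|_2^2/J$. So $\|\mathbf h\|_2^2\le\eps\|\mathbf r\|_2^2/2$ except with probability $\delta/3$. The normal equations then give $\|\X\hat\z-\mathbf b\|_2^2\le\|\mathbf r\|_2^2+4\|\mathbf h\|_2^2\le(1+2\eps)\|\mathbf r\|_2^2$.
\end{remark}

\section{Worst-Case Examples}

We test the bounds above on two families of explicit inputs. Call a vector \emph{$M$-flat} if exactly a fraction $1/M$ of its entries are nonzero and these have equal magnitude. Let $\one_n$ have ones in its first $n$ entries and zeros elsewhere. By \eqref{eq:sylvester}, $\Hb_I\one_n$ is $n$-flat when $n\le I$ is a power of two. Such vectors are the standard hard inputs for Hadamard sketches, and Kronecker products of them underlie the lower bound for independent signs in \cite{BKW}.

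\begin{lemma}\label{lem:flat}
If $\vb$ is $M$-flat with $M\ge4$, then $\Smp$ fails to be an $\eps$-embedding for $\vb$ with probability at least $\exp(-3\eps^2J/M-7)$.
\end{lemma}

\begin{proof}
Put $m=J/M$. Then $\|\Smp\vb\|_2^2/\|\vb\|_2^2=Z/m$, where $Z$ is binomial with parameters $J$ and $1/M$. If $m<1/2$, then $Z/m$ is either zero or larger than two, so failure is certain. Otherwise $k=\lfloor(1+\eps)m\rfloor+1$ satisfies $m\le k\le J$. Slud's inequality \cite[Theorem~2.1]{Slud} states that, for such an integer $k$ and success probability $1/M\le1/4$,
\[
\Pb(Z\ge k)\ge\Pb(g\ge t),\qquad t=\frac{k-m}{\sqrt{m(1-1/M)}},
\]
where $g$ is standard normal. Here $t^2\le\frac43(\eps m+1)^2/m\le\frac83\eps^2m+\frac{16}3$. The claim follows from the elementary bound $\Pb(g\ge t)\ge e^{-t^2}/4$.
\end{proof}

\subsection{Example 1: Kronecker Columns and an Arbitrary Coupling}

\begin{theorem}\label{thm:lower}
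Let $\ell=\ln(1/\delta)$ and suppose $I_p\ge\max\{R,\ell\}$ for all $p$. Suppose that a coupled KFJLT with $J$ rows is an $(\eps,\delta)$ oblivious subspace embedding for matrices with $R$ Kronecker columns.
\begin{enumerate}
\item[\textup{(a)}] If $\ell\ge\max\{28,8P\}$, then
\[
J\ge\frac{(R+\ell)\,\ell^P}{24\,(4P)^P\eps^2}.
\]
For the tied KFJLT, $(4P)^P$ can be replaced by $4^P$.
\item[\textup{(b)}] If $P\ge2$, $\delta<1/32$ and $R\ge R_P$, then $J\ge c_P\,\eps^{-2}R\ln^{P-1}R$. Here $R_P$ and $c_P>0$ depend only on $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k\ge4$ be the largest power of two not exceeding $\ell/(2P)$. The first $k$ signs of all $P$ modes together take at most $2^{kP}$ values. Choosing the most likely value gives fixed vectors $\s^{(p)}$ for which the event
\[
\mathcal A=\{\D^{(p)}\s^{(p)}=\one_k\text{ for all }p\}
\]
has probability at least $2^{-kP}\ge e^{-\ell/2}$. Let $k_1$ be the largest power of two not exceeding $\max\{k,R\}$. If $k_1=k$, let every column of $\X$ be $\bigotimes_p\s^{(p)}$. Otherwise let the columns be $\e_r\otimes\s^{(2)}\otimes\cdots\otimes\s^{(P)}$, $r\in[R]$.

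In both cases, on $\mathcal A$ the range of $\X$ contains $\x=(\D^{(1)}\one_{k_1})\otimes\s^{(2)}\otimes\cdots\otimes\s^{(P)}$. The vector $\Ph\x$ is $M$-flat, where
\[
M=k_1k^{P-1}\ge\frac{(R+\ell)\,\ell^{P-1}}{2(4P)^P}.
\]
Lemma~\ref{lem:flat} gives $e^{-\ell}\ge\exp(-\ell/2-3\eps^2J/M-7)$. Since $\ell\ge28$, this implies $J\ge M\ell/(12\eps^2)$. In the tied case there are only $2^k$ sign values, so $k$ can be taken to be the largest power of two not exceeding $\ell/2$.

(b) Let $\rho$ be the largest power of two with $2\rho\le R$. Let $n$ be the largest power of two with $n^{P-1}\le\rho$, and put $m=n^{P-1}$. Let $\X=[\X_1,\X_2]$, padded with zero columns, where $\X_1$ and $\X_2$ have the columns
\[
\e_r\otimes\frac{\one_n}{\sqrt n}\otimes\cdots\otimes\frac{\one_n}{\sqrt n}\quad(r\in[\rho])
\qquad\text{and}\qquad
\e_{\rho+1}\otimes\e_{j_2}\otimes\cdots\otimes\e_{j_P}\quad(j_2,\dots,j_P\in[n]),
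\]
respectively. These $\rho+m\le R$ columns are orthonormal, so necessarily $J\ge m$.

For $p\ge2$, let $\mathbf d^{(p)}$ hold the first $n$ signs of $\D^{(p)}$, and let $\theta_p=\|\Hb_n\mathbf d^{(p)}\|_\infty$, attained at index $i_p^*$. For a Rademacher vector $\mathbf d$, the ratio $\|\Hb_n\mathbf d\|_\infty/\sqrt{2\ln n}$ tends to one in probability as $n\to\infty$; this is the first-order case of the main theorem in \cite{Schmidt}. By a union bound, if $R_P$ is large enough, then with probability at least $1/2$ we have $\theta_p^2\ge\ln n$ for all $p\ge2$. Fix such signs, and put $\sigma^2=\rho\prod_{p\ge2}\theta_p^2\ge\rho\ln^{P-1}n$.

Pad each $\Hb_n\e_{i_p^*}$ with zeros to length $I_p$, and consider the unit vector
\[
\ub=\e_{\rho+1}\otimes\bigotimes_{p\ge2}\D^{(p)}\Hb_n\e_{i_p^*}\in\range(\X_2).
\]
Since $\X_1^\top\ub=0$, any $\eps$-embedding $\M$ for $\X$ satisfies $\|\X_1^\top\M^\top\M\ub\|_2\le\eps$. For $\M=\Smp\Ph$, the vector $\X_1^\top\M^\top\M\ub$ equals $J^{-1}\sum_j\vb_j$, where the $\vb_j$ are independent copies of $\vb=\It\,(\Ph\ub)_i\,(\Ph\X_1)^\top\e_i$ with $i$ uniform. We have $\E\vb=\X_1^\top\ub=0$. By \eqref{eq:sylvester}, $\vb=0$ unless $i_p\equiv i_p^*\pmod n$ for all $p\ge2$. This event has probability $1/m$, and on it $\|\vb\|_2^2=m\sigma^2$. Hence $Z=\|\sum_j\vb_j\|_2^2$ satisfies
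\[
\E Z=J\sigma^2,\qquad\E Z^2\le Jm\sigma^4+3J^2\sigma^4\le4J^2\sigma^4 .
\]
By the Paley--Zygmund inequality, $Z>J\sigma^2/2$ with probability at least $1/16$. If $J\le\rho\ln^{P-1}n/(2\eps^2)$, this event implies $Z/J^2>\eps^2$, and the overall failure probability is at least $1/32>\delta$. Therefore $J>\rho\ln^{P-1}n/(2\eps^2)$. The claim follows since $\rho>R/4$ and $n>\rho^{1/(P-1)}/2$.
\end{proof}

Fix $P$, and assume the conditions on $\ell$ and $I_p$ in part (a). If $\delta\le1/R$, then $L$ and $\ell$ have the same order. Theorems~\ref{thm:embedding} and~\ref{thm:lower} then show that the smallest admissible embedding dimension is
\[
\Theta\Big(\eps^{-2}\big(R+\ln(1/\delta)\big)\ln^P(1/\delta)\Big)\qquad\text{for every coupling}.
\]
If $\delta>1/R$, then $L$ has order $\ln R$, and the smallest admissible dimension lies between the orders $\eps^{-2}R\ln^{P-1}R$ and $\eps^{-2}R\ln^PR$ for every coupling. (Part (a) supplies this lower bound when $P=1$ or $R<R_P$.) For the tied KFJLT with $\delta\le1/(2PR)$, the upper and lower bounds agree up to a factor $2^{O(P)}$ even when $P$ grows.

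\subsection{Example 2: Unstructured Vectors and Tied Signs}

With independent signs, the number of rows needed for one vector can be bounded independently of that vector \cite{Ahle}. With tied signs it can grow linearly with the CP rank, as the upper bound in Theorem~\ref{thm:jlt} does.

\begin{theorem}\label{thm:tied}
Let $P\ge2$ and $I_1=\cdots=I_P=I$, and let $R$ be a power of two with $4\le R\le I^{\lfloor P/2\rfloor}$. There is a nonzero vector $\x$ of CP rank at most $R$ which the tied KFJLT maps to zero with probability $(1-1/R)^J$. If the tied KFJLT is an $\eps$-embedding for $\x$ with probability at least $1-\delta$, then
\[
J\ge\frac{R\,(\ln(1/\delta)-7)}{3\eps^2}.
\]
\end{theorem}

\begin{proof}
Write $R=n_1\cdots n_{\lfloor P/2\rfloor}$ with powers of two $n_j\le I$. Let
\[
\x=\bigotimes_{j=1}^{\lfloor P/2\rfloor}\Big(\sum_{r=1}^{n_j}\e_r\otimes\e_r\Big),
\]
with one more factor $\e_1$ if $P$ is odd. This is a sum of $R$ Kronecker vectors. For every sign matrix $\D$ we have $\D\e_r\otimes\D\e_r=\e_r\otimes\e_r$. By \eqref{eq:sylvester}, entry $(i,i')$ of $(\Hb_I\otimes\Hb_I)\sum_{r\le n}\e_r\otimes\e_r$ is $n/I$ if $i\equiv i'\pmod n$, and zero otherwise. So $\Ph\x$ is $R$-flat for every choice of signs. The first claim is now immediate, and the second follows from Lemma~\ref{lem:flat}.
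\end{proof}

Every vector has width at most $I^{\lfloor P/2\rfloor}$. For fixed $P$, $\eps$ and $\delta$, Theorems~\ref{thm:embedding} and~\ref{thm:tied} therefore show that the tied KFJLT needs order $I^{\lfloor P/2\rfloor}$ rows to embed an arbitrary vector, and that this many suffice up to a factor $O(\ln^PI)$.

\section{Conclusion}

We have shown that the KFJLT embeds the span of $R$ Kronecker vectors with a number of rows nearly linear in $R$, however the signs of the different modes depend on each other. The proof keeps the mode-by-mode union bound of \cite{MB} and replaces the product bound on leverage scores by a factorization into balanced pencils.

The first example shows that, for fixed $P$ and small $\delta\le1/R$, all couplings have the same worst-case embedding dimension up to constants. The second shows that the structure of the input is what makes this possible. Two gaps remain. For constant $\delta$, our upper and lower bounds differ by a factor of order $\ln R$. For a general coupling, their constants differ by a factor $2^{O(P)}P^P$.

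\end{document}
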